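\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{A Short Proof of Finite-Time Waypoint Reaching\\ for Marine Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Singh, Ahmadi Dastgerdi, Athanasopoulos, Naeem and Lecallard on the guidance of a constant-speed, disturbance-free ship with a predefined-time heading autopilot. The exponential of the heading error obeys a linear equation. From its solution we read off (i) heading convergence in the prescribed time, (ii) the arrival time at the terminal set and (iii) satisfaction of a sufficiently large input limit. No Lyapunov function or stability lemma is needed. Two printed constants require correction, namely a missing square root and an exponent, and examples show that the printed versions can fail. We also show that the obstacle avoidance theorems of the same paper do not hold as printed. For a modified switching rule, we prove safe arrival past one obstacle of known constant velocity, provided the ship starts beyond an explicit activation distance and a static obstacle is clear of the waypoint.
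\end{abstract}

\section{Introduction}
An autonomous vessel has little room for error when it turns close to a waypoint or to another ship. Its operator needs to know how long a turn lasts, where the vessel can be in the meantime, and whether the actuators can deliver the commanded input.

Line-of-Sight (LOS) and pursuit laws are the usual source of heading commands \cite{BF,FP}. They are commonly analysed in range and bearing coordinates, which also underlie recent designs for surface vessels \cite{PK}. The heading can be made to settle at a prescribed instant by a time-varying gain. Song et al.\ \cite{Song} develop such feedback in linear form. Pal et al.\ \cite{Pal} introduce the exponential form used here and solve its scalar prototype explicitly. For collision avoidance, velocity obstacles \cite{FS} work with the relative motion, while the constant avoidance angle method \cite{Wiig} proves safety for a pursuit law that is interrupted at a suitable distance from the obstacle.

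Singh et al.\ \cite{S} place the feedback of \cite{Pal} in cascade with a LOS command. Their main result, \cite[Theorem 1]{S}, asserts heading convergence, waypoint reaching and input admissibility, and two avoidance theorems are built on it. The only proof known to us is theirs, which uses two Lyapunov functions, two imported stability lemmas and several trigonometric estimates. A follow-up article \cite{S2} incorporates the collision regulations (COLREGs). We have seen only its abstract and make no claim about its theorems.

In this context, we prove all three assertions from one linear equation. The explicit solution is due to \cite{Pal} and the bearing rate estimate is classical. Our contribution is to observe that these two facts suffice, because the solution is a convex combination of its initial and final values and so also bounds the input throughout the turn. The argument gives the exact arrival time, halves the required radius of the terminal set, and exposes two incorrect constants in \cite{S}. We cannot prove the avoidance theorems \cite[Theorems 2 and 3]{S} as printed, since we give encounters in which they fail. We prove their conclusions instead for one obstacle and a different switching rule, under the two clearance assumptions of Section \ref{safe}.

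Section 2 fixes the model. Section 3 states the waypoint reaching theorem and relates it to the printed one. Obstacles are treated in Section 4. Section 5 compares the proofs and Section 6 concludes. The proofs are in the Appendix.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\cB_2(q,c)$ for the closed disc with centre $q$ and radius $c$, and $\cB_\infty(q,c)$ for the closed square with centre $q$ and half-side $c$. The convex hull of a set $S$ and a point $q$ is $\operatorname{conv}(S,q)$. References to \cite{S} follow the numbering of its arXiv version.

\subsection{Marine Craft Dynamics}
The position $p=[x,y]^\top$ and heading $\psi$ of the ship satisfy
\begin{equation}\label{ship}
\dot x=v\cos\psi,\qquad \dot y=v\sin\psi,\qquad \dot\psi=-a\psi+au,
\end{equation}
with constants $v,a>0$. As in \cite{S}, the heading is an angle modulo $2\pi$, represented so that $|\psi|\le\pi$. The admissible inputs form the set $\cU=\{u:|u|\le m\}$.

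\subsection{Obstacle Dynamics}
An obstacle moves with known constant velocity,
\begin{equation}\label{obs}
p_m(t)=p_m(t_0)+v_o(t-t_0)\,n,
\end{equation}
where $v_o\ge0$ and $n$ is a unit vector. It is static when $v_o=0$.

\subsection{Control Design Objectives}
Let $p_w=[x_w,y_w]^\top$ be the waypoint, $d=\|p-p_w\|$ the range and $\delta>0$ the required accuracy. We assume $d(t_0)>\delta$, since otherwise the ship has already arrived. The \emph{arrival time} $T$ is the first time at which $p$ lies in the terminal set $\cB_2(p_w,\delta)$. The objectives are:

1) \textbf{Waypoint Reaching}: $T<\infty$.

2) \textbf{Obstacle Avoidance}: $p(t)\notin\cB_\infty(p_m(t),C_s)$ on $[t_0,T]$, for a given $C_s>0$.

\subsection{Predefined-Time Stability}
\begin{definition}
The origin of a time-varying system is \emph{predefined-time stable} if it is Lyapunov stable and every solution vanishes from time $t_p=t_0+T_p$ onwards, where $T_p>0$ is chosen beforehand and does not depend on the initial state.
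\end{definition}

\section{Waypoint Reaching}
This section recalls the controller of \cite{S}, which we leave unchanged, and states its guarantees.

\subsection{Waypoint Reaching Guidance Law}
The commanded heading is the bearing of the waypoint,
\[
\psi_{dg}=\operatorname{atan2}(y_w-y,\,x_w-x),
\]
which is defined for $p\ne p_w$. The heading error $e=\psi-\psi_{dg}$ starts from its representative $e_0\in[-\pi,\pi]$ and is continued continuously. For a gain $\eta>1$, the control is
\begin{equation}\label{con}
u=\begin{cases}
\psi+\dfrac1a\Big(\dot\psi_{dg}-\dfrac{\eta\,(1-\exp(-e))}{t_p-t}\Big), & t_0\le t<t_p,\\[2mm]
\psi, & t\ge t_p.
\end{cases}
\end{equation}

\begin{theorem}\label{main}
Consider system \eqref{ship} under the control \eqref{con}, with $d(t_0)>\delta$.\\
(i) Until the ship reaches $p_w$ itself,
\begin{equation}\label{sol}
\exp(e(t))=(1-s^\eta)+s^\eta\exp(e_0),\qquad s=\max\Big\{0,\frac{t_p-t}{T_p}\Big\}.
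\end{equation}
In particular, the heading error dynamics is predefined-time stable.\\
(ii) Either $T\le t_p$, or $T=t_p+(d(t_p)-\delta)/v$. In the latter case $T<t_p+T_f$, where
\[
T_f=\frac{\sqrt{2V_w(p(t_p))}}{v},\qquad V_w=\tfrac12d^2 .
\]
(iii) Suppose that
\begin{equation}\label{del}
\kappa:=a(m-\pi)-\frac{\eta\,(\exp(\pi)-1)}{T_p}>0,\qquad \delta\ge\frac v\kappa .
\end{equation}
Then $u(t)\in\cU$ on $[t_0,T]$. If also $d(t_0)\ge\delta+vT_p$, then $u(t)\in\cU$ for all $t\ge t_0$.
\end{theorem}

The proof is in Appendix \ref{pf1}.

\subsection{Relation to the Printed Statement}
Theorem \ref{main} contains every assertion of \cite[Theorem 1]{S}, subject to the following three points.

\begin{remark}[Arrival time]
The printed value of $T_f$ is $\sqrt2\,V_w(p(t_p))/v$. It lacks the square root that the Lyapunov argument of \cite{S} itself produces. When $T>t_p$, part (ii) shows that the printed bound holds exactly when $d(t_p)-\delta\le d(t_p)^2/\sqrt2$. This is true whenever $d(t_p)\ge\sqrt2$. It is false for $d(t_p)=1/2$ and $\delta=1/10$, which occurs with $e_0=0$ and $d(t_0)=vT_p+1/2$.
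\end{remark}

\begin{remark}[Initial position]
The printed hypothesis on $p(t_0)$ reduces literally to $d(t_0)>\delta$, whereas \cite[Example 1]{S} reads it as $d(t_0)\ge\delta+vT_p$. Part (iii) covers both readings. Under the first, the claim cannot extend to all later times. Indeed, if $e_0=0$ and $d(t_0)<vT_p$, the ship meets $p_w$ before $t_p$, and \eqref{con} is undefined there.
\end{remark}

\begin{remark}[Input constraint]
The printed condition on $\delta$ is
\begin{equation}\label{old}
\delta\ge\frac{2v}{a(m-\pi)-\eta\,(\exp(\pi)-1)/T_p^{\,\eta}},
\end{equation}
where the denominator must be positive for the condition to have any content. The derivation in \cite[(39)]{S} has $T_p$ in place of $T_p^{\,\eta}$ and leads to $\delta\ge2v/\kappa$, which implies \eqref{del}. For $T_p\le1$ we have $T_p^{\,\eta}\le T_p$, so \eqref{old} also implies \eqref{del}, and the printed claim follows. For every $T_p>1$, condition \eqref{old} is insufficient, as the next example shows.
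\end{remark}

\begin{example}
Let $T_p>1$, $\psi(t_0)=0$ and $\psi_{dg}(t_0)=\beta\in(0,\pi)$, at any range. Then $e_0=-\beta$ and $\dot\psi_{dg}(t_0)=v\sin\beta/d(t_0)>0$, so
\[
au(t_0)>\eta\,(\exp(\beta)-1)/T_p .
\]
Condition \eqref{old} permits $am=a\pi+2v/\delta+\eta(\exp(\pi)-1)/T_p^{\,\eta}$. Hence $u(t_0)>m$ when $\beta$ is close to $\pi$, $a$ is small and $\delta$ is large. For instance, take $a=v=\delta=1$, $\eta=2$, $T_p=4$, $m=8$ and $\beta=3$. The right side of \eqref{old} is about $0.96$, yet $u(t_0)>9.5$.
\end{example}

\section{Static and Dynamic Obstacle Avoidance}
We first examine the switching rules of \cite{S}. We then give a replacement that handles static and moving obstacles together.

\subsection{The Original Switching Rules}
Both examples use the values $v=12$, $C_s=50$, $t_0=0$ and $t_p=1$ of \cite[Example 2]{S}, with $p_w=(500,0)$. The ship starts on the $x$-axis with $\psi=0$, so it follows that axis until avoidance is activated.

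\begin{example}[Static obstacle]
In \cite[Theorem 2]{S}, avoidance is activated only when the Euclidean distance to the obstacle is at most $C_s+vt_p=62$. Start the ship at the origin and place the obstacle at $(200,45)$. Both the ship and the waypoint are more than $62$ from it, as that theorem assumes. While $x\le155$, the distance is at least $45\sqrt2>62$, so no switch occurs. However, $(155,0)$ is interior to the unsafe square. The reduction in \cite{S} to an obstacle lying on the LOS does not apply, since an invertible affine map cannot make three non-collinear points collinear.
\end{example}

\begin{example}[Dynamic obstacle]
Let the ship be at $(-\ell,0)$ and the obstacle at $(0,\ell/2)$, moving in the negative $y$-direction with $v_o=6$. Initially $\ell=400$, and the closest point of approach is the origin throughout. By \cite[(12), (21) and Section 5]{S}, activation requires
\[
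\ell\le d_2+62,\qquad d_2=\sqrt{(\ell-12)^2-(\ell/2+50)^2}.
\]
Initially $d_2+62<359$, so both distance assumptions of \cite[Theorem 3]{S} hold, and the two tracks are not parallel. For $\ell\ge124$ the activation condition is false, because
\[
(\ell-62)^2-d_2^2=(\ell/2-50)^2+3700>0 .
\]
For $0\le\ell<124$, the number $d_2$ is not real. The printed rule therefore never orders a maneuver. Either it is regarded as undefined, or the vessels collide at the origin.
\end{example}

\subsection{Modified Switching Rule}\label{rule}
Fix $\rho>\sqrt2\,C_s$. A point at distance at least $\rho$ from the obstacle lies outside the unsafe square. Set
\begin{equation}\label{ds}
d_{safe}=\big(\rho+(v+v_o)T_p\big)\sqrt{1+v_o^2/v^2}.
\end{equation}
For a static obstacle, the vector $n$ in \eqref{obs} is free, and we take it to point from $p_w$ to $p_m$. From \cite{S} we borrow the LOS set
\[
\cF(p)=\operatorname{conv}\big(\cB_2(p,vT_p),\,p_w\big)
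\]
and the idea of testing it against the track of the obstacle:
\[
G(t):\quad \|q-p_m(\tau)\|\ge\rho\quad\text{for all } q\in\cF(p(t)),\ \tau\ge t .
\]
The controller has two modes.
\begin{enumerate}
\item[\textbf{S1:}] \textbf{Waypoint reaching.} Apply \eqref{con} with the bearing of $p_w$ as the command.
\item[\textbf{S2:}] \textbf{Obstacle avoidance.} Apply \eqref{con} with a constant command, namely the direction of a unit vector $n^\perp$ orthogonal to $n$. Its sign is chosen on entry so that $n^\perp\cdot(p-p_m)\ge0$.
\end{enumerate}
The ship starts in S1. Let $T_1$ be the first time before arrival at which $\|p-p_m\|=d_{safe}$. If there is no such time, or if $G(T_1)$ holds, the ship never switches. Otherwise it enters S2 at $T_1$. It returns to S1 for good at the first later time $T_2$ at which $G$ holds. The set of times at which $G$ holds is closed, so $T_2$ is well defined once $G$ is met. Each switch restarts \eqref{con} with a deadline $T_p$ later and an initial error in $[-\pi,\pi]$.

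\subsection{Safe Waypoint Reaching}\label{safe}
We need room to maneuver at the start, and a waypoint that is not blocked forever.

\begin{assumption}
$\|p(t_0)-p_m(t_0)\|>d_{safe}$.
\end{assumption}
\begin{assumption}
If $v_o=0$, then $\|p_m-p_w\|>\rho$.
\end{assumption}

\begin{theorem}\label{avoid}
Consider system \eqref{ship} with $d(t_0)>\delta$ and one obstacle \eqref{obs} of any speed $v_o\ge0$. Suppose Assumptions 1 and 2 hold. Under the rule of Section \ref{rule}:\\
(i) the arrival time $T$ is finite;\\
(ii) $p(t)\notin\cB_\infty(p_m(t),C_s)$ on $[t_0,T]$;\\
(iii) if \eqref{del} holds, then $u(t)\in\cU$ on $[t_0,T]$.
\end{theorem}

The proof is in Appendix \ref{pf2}.

\begin{remark}
For a static obstacle, \eqref{ds} is the activation distance of \cite{S} with $C_s$ replaced by $\rho$. The evasive command differs from theirs, which aims at a vertex of the unsafe set. Theorem \ref{avoid} needs no condition on parallel tracks or on the speed ratio. On the other hand, the detour can be long, and we make no claim about COLREGs or multiple obstacles.
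\end{remark}

\section{Result and Discussion}
The table compares the ingredients of the two proofs of the waypoint reaching theorem.

\begin{center}
\begin{tabular}{|l|p{5.2cm}|p{3.9cm}|}
\hline
Part & Proof in \cite{S} & Present proof\\
\hline
(i) & Lyapunov function, passage to its square root, predefined-time stability lemma & One linear equation\\
\hline
(ii) & Second Lyapunov function, trigonometric identities, finite-time stability lemma & Motion along a segment\\
\hline
(iii) & Cartesian estimate of the bearing rate, feedback term evaluated at $t_0$ & The same linear equation, and $|\dot\psi_{dg}|\le v/d$\\
\hline
\end{tabular}
\end{center}

The shorter route also settles two points that the original argument leaves open. First, passing to the square root replaces $\eta$ by $\eta/2$, so the lemma quoted in \cite{S} applies only for $\eta>2$. Formula \eqref{sol} covers every $\eta>1$. Second, the gain $\eta/(t_p-t)$ is unbounded, so an estimate at $t_0$ does not by itself control the input. The bound \eqref{rate} below holds during the entire turn.

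\section{Conclusion}
The waypoint reaching theorem of \cite{S}, with two constants corrected, follows from a linear equation for the exponential of the heading error. The accompanying avoidance theorems fail as printed. Their conclusions hold for a modified two-mode rule, for one constant-velocity obstacle and under Assumptions 1 and 2.

\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{main}}\label{pf1}
(i), (ii) For $t<t_p$, substituting \eqref{con} into \eqref{ship} gives $\dot e=-\eta(1-\exp(-e))/(t_p-t)$. Thus $z=\exp(e)$ satisfies
\[
\dot z=-\frac{\eta\,(z-1)}{t_p-t},\qquad\text{so that}\qquad z=(1-s^\eta)+s^\eta z_0,\quad z_0=\exp(e_0).
\]
The position solves $\dot p=v[\cos(\psi_{dg}+e),\sin(\psi_{dg}+e)]^\top$. This field is bounded, and is smooth in $p$ away from $p_w$, so the solution extends to $t_p$ unless it meets $p_w$ first.

Since $z$ moves monotonically from $z_0$ to $1$, the error $|e|$ never increases and $e(t_p)=0$. At $t_p$ the ship therefore points at $p_w$, and from then on $u=\psi$ gives $\dot\psi=0$. The ship runs straight to $p_w$, with $e=0$ and $d(t)=d(t_p)-v(t-t_p)$. This proves (i) and (ii).

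(iii) For $t\ge t_p$ we have $|u|=|\psi|\le\pi<m$. For $t<t_p$ we have $u=\psi+(\dot\psi_{dg}+\dot e)/a$. Since $z\ge\min\{1,z_0\}$ and $s^{\eta-1}\le1$,
\begin{equation}\label{rate}
|\dot e|=\frac{|\dot z|}{z}\le\frac{\eta\,|z_0-1|}{T_p\min\{1,z_0\}}=\frac{\eta\,(\exp|e_0|-1)}{T_p}.
\end{equation}
Moreover, $d\,|\dot\psi_{dg}|$ is the speed of the ship across the LOS, so it is at most $v$. Whenever $d\ge\delta$, condition \eqref{del} now gives
\[
|u|\le\pi+\frac{v}{a\delta}+\frac{\eta\,(\exp(\pi)-1)}{aT_p}\le m .
\]
Finally, $d\ge\delta$ on $[t_0,T]$ by the definition of $T$. If $d(t_0)\ge\delta+vT_p$, then $d\ge\delta$ on all of $[t_0,t_p]$, because the speed is $v$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{avoid}}\label{pf2}
The computation above also applies to a constant command, with $\dot\psi_{dg}=0$. Hence in S2 the ship has velocity $vn^\perp$ from time $T_1+T_p$ on. The input estimate holds in both modes, which proves (iii).

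(ii) We show that $\|p-p_m\|\ge\rho$. Up to $T_1$, or up to $T$ if $T_1$ does not exist, the distance is at least $d_{safe}\ge\rho$.

Suppose next that the ship is in S1 from a time $t$ at which $G(t)$ holds. By Theorem \ref{main}, it turns for at most $T_p$, staying in $\cB_2(p(t),vT_p)$, and then follows a segment towards $p_w$. It therefore remains in $\cF(p(t))$ until arrival, and $G(t)$ gives the bound.

It remains to consider S2. Use coordinates along $(n,n^\perp)$ and write $p(T_1)-p_m(T_1)=(X,Y)$, so that $Y\ge0$ and $X^2+Y^2=d_{safe}^2$. Put $\sigma=\max\{0,t-T_1-T_p\}$. The turn changes the relative position by at most $(v+v_o)T_p$, and afterwards the relative velocity is $(-v_o,v)$. Thus $p(t)-p_m(t)$ lies within $(v+v_o)T_p$ of $(X-v_o\sigma,\,Y+v\sigma)$. By $Y\ge0$ and the Cauchy--Schwarz inequality applied to $vX=v(X-v_o\sigma)+v_o(v\sigma)$,
\[
(X-v_o\sigma)^2+(Y+v\sigma)^2\ \ge\ (X-v_o\sigma)^2+(v\sigma)^2+Y^2\ \ge\ \frac{v^2}{v^2+v_o^2}\,d_{safe}^2 .
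\]
By \eqref{ds}, the last expression equals $(\rho+(v+v_o)T_p)^2$, and the bound follows.

(i) By Theorem \ref{main}, it suffices to show that S2 cannot last forever. Suppose it does, and place the origin at $p_w$. The coordinate $h=n^\perp\cdot p_m$ is constant. There is also an $\varepsilon>0$ with $n\cdot p_m(\tau)\ge\rho+\varepsilon$ for all large $\tau$. For $v_o>0$ this follows from \eqref{obs}, and for $v_o=0$ from Assumption 2 and the choice of $n$.

Every point of $\cF(p(t))$ has the form $\lambda b$ with $\lambda\in[0,1]$ and $b\in\cB_2(p(t),vT_p)$. Since $G(t)$ fails, for each large $t$ some such point satisfies
\[
\lambda\,n\cdot b>\varepsilon,\qquad \lambda\,n^\perp\cdot b<h+\rho .
\]
The ship eventually moves along $n^\perp$, so $n\cdot b$ stays below a constant $M>0$ while $n^\perp\cdot b\to\infty$. The first inequality gives $\lambda>\varepsilon/M$, which contradicts the second for large $t$. \hfill$\blacksquare$

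\end{document}
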